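# Near-Optimal Quantum Algorithms for Sparse Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a quantum mean estimator gains from knowing that the mean is sparse. Suppose that $X\in\mathbb R^d$ has an $s$-sparse mean and that each coordinate has $p$-th central moment at most $1$, where $p\ge2$. The coordinates may be arbitrarily dependent. Up to logarithmic factors, the optimal $\ell_\infty$-error after $n$ quantum queries is
$$\min\Big\{\frac1{\sqrt n},\frac{(sd)^{1/4}}n\Big\}+\frac{\min\{n,d\}^{1/p}}n,$$
and the optimal $\ell_r$-error is $s^{1/r}$ times larger. With four moments, the dimension in the bound of Cornelissen, Hamoudi and Jerbi is therefore replaced by $\sqrt{sd}$, and a quantum advantage appears well before $n=d$. With two moments, their $\ell_\infty$ bound is near-optimal even for $s=1$. The classical rate has no such dependence on the tails. Our main tool bounds the query cost of quantum Gibbs sampling by the kinetic energy of an annealing path.

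## 1 Introduction

A Monte Carlo simulation often reports many quantities of which only a few matter. Most pairs of spins in a large system may be nearly uncorrelated, or a change in a model may affect only a few of its outputs. The task is then to estimate a vector $\mu=\mathbb E[X]\in\mathbb R^d$ with at most $s$ significant entries, whose positions are unknown.

The classical answer is simple. If each coordinate has variance at most $1$, thresholding the coordinate-wise median-of-means of $n$ samples gives Euclidean error $O(\sqrt{s\log(d)/n})$ [LM19]. This is essentially optimal even for Gaussian data [DJ94]. Ignorance of the support costs only a logarithm, and heavy tails cost nothing.

In the quantum setting, Cornelissen, Hamoudi and Jerbi [CHJ22] solved the problem without sparsity. Under the same variance bound their error is $\widetilde O(\min\{1/\sqrt n,\sqrt d/n\})$ per coordinate, so the advantage over sampling begins at $n=d$. Thresholding their estimate gives Euclidean error $\widetilde O(\sqrt{sd}/n)$ for a sparse mean. If the support were known, the error would be $\widetilde O(s/n)$. Which of the two is correct when it is unknown?

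We show that the answer depends on the tails. Thresholding is near-optimal if only the variances are bounded. With bounded fourth moments, the optimal Euclidean error for $n\ge\sqrt{sd}$ is $\widetilde\Theta(s^{3/4}d^{1/4}/n)$, the geometric mean of the two candidates.

### 1.1 Contributions

We work in the binary oracle model of [CHJ22], where one query evaluates the whole vector $X(\omega)$. For $p\in[2,\infty]$, let $\mathcal P(d,s,p)$ be the class of $d$-dimensional random variables whose mean has at most $s$ nonzero entries and which satisfy $\|X_j-\mu_j\|_{L^p}\le1$ for all $j$. Put
$$\varepsilon^*=\min\Big\{\frac1{\sqrt n},\frac{(sd)^{1/4}}n\Big\}+\frac{\min\{n,d\}^{1/p}}n .$$

**Theorem 3.6 (Informal).** *There is a quantum estimator with $\widetilde O(n)$ queries whose $\ell_r$-error on $\mathcal P(d,s,p)$ is at most $s^{1/r}\varepsilon^*$, for all $r\in[1,\infty]$.*

Both terms are necessary.

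**Theorems 3.8 and 3.9 (Informal).** *Every quantum estimator with $n$ queries has $\ell_r$-error $\Omega(s^{1/r}\varepsilon^*/\sqrt{\log d})$ on some member of $\mathcal P(d,s,p)$.*

The optimal $\ell_\infty$-errors for $n\ge d$ are as follows, with logarithms omitted.

| Moments | Classical | Quantum, arbitrary mean | Quantum, $s$-sparse mean |
|---|---|---|---|
| $p=2$ | $1/\sqrt n$ | $\sqrt d/n$ | $\sqrt d/n$ |
| $2<p<4$ | $1/\sqrt n$ | $\sqrt d/n$ | $\big((sd)^{1/4}+d^{1/p}\big)/n$ |
| $p\ge4$ | $1/\sqrt n$ | $\sqrt d/n$ | $(sd)^{1/4}/n$ |

For every fixed $p>2$ the quantum advantage begins at $n=\sqrt{sd}$. The table also shows that the sub-Gaussian principle, by which finite variance is as good as Gaussian tails, fails by a polynomial factor for sparse quantum estimation.

All our bounds concern queries. We make no claim about gate complexity.

### 1.2 Proof overview

**Transport.** Existing multivariate estimators put $\langle u,\mu\rangle$ in a phase. We put it in a real exponent, and sample from a Gibbs measure proportional to $e^{\langle u,\mu\rangle}\nu(du)$. To do so we attach to $u$ a coherent Poisson database of samples, in which the rate of a value $x$ is multiplied by $b(x)+\langle u,x\rangle$. The offset $b$ keeps this factor positive. Given the database, the conditional law of $u$ does not depend on the input. This allows us to move $u$ with any velocity $V$ that follows an annealing path, at cost $\|\langle V,X\rangle\|_{L^2}$, even though $V$ depends on the unknown mean. Creating the database costs about $\|b(X)\|_{L^2}$. We prove these statements by differentiating a Gram matrix (Theorem 3.1).

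**Sparse estimator.** Each coordinate of $u$ receives an atom at $0$ and a thin interval of mass $q$ and length about $1/\varepsilon$. Under the Gibbs measure, a coordinate with $\mu_j\ge\varepsilon$ almost certainly leaves the atom, while a null coordinate does so with probability at most $q$. Moving the null coordinates costs $\sqrt{qd}/\varepsilon$. Pushing the $s$ others through their thin intervals costs $\sqrt{s/q}/\varepsilon$. The two costs balance at $(sd)^{1/4}/\varepsilon$. We remove the effect of correlations by subtracting a random estimate of the mean trajectory. The tails enter only through the offset, which must dominate $\|X\|_\infty/\varepsilon$.

**Lower bounds.** For light tails we hide $s$ biased coins among $d$ and compare two compressed oracles, weighted by a truncated likelihood ratio. The truncation matters only on coordinates whose recorded sums are large, and $n$ queries can create only $O(n^2\varepsilon^2)$ of those. For heavy tails we use a histogram in which a few symbols are each missing one occurrence.

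### 1.3 Related work

The optimal univariate estimator is due to Kothari and O'Donnell [KO23]. Tang [Tan25] removed most logarithms from [CHJ22], and Luo et al. [LLA+26] treat multivariate noise with infinite variance. These estimators do not use sparsity. Quantum best-arm identification [WYLC21] and Lasso [CdW23] have been studied with oracles that return one coordinate at a time, where Grover's lower bound imposes a factor $\sqrt d$.

Several of our ingredients have earlier sources. Trading the cost of a database against the cost of updating it goes back to Ambainis [Amb07], and Belovs [Bel12] uses deliberately biased databases. Poisson auxiliary variables whose rate is affine in the energy appear in classical minibatch Gibbs sampling [ZD19]. Annealing through coherent Gibbs states is standard [WA08], and the kinetic energy in Theorem 3.1 is that of Benamou and Brenier [BB00]. We obtain algorithms from Gram matrices through the dual adversary bound [LMR+11, Bel15, BY23].

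The first lower bound uses a sparse version of Shamir's hide-and-seek instance [Sha14], compressed oracles [Zha19, HM23], and exponential weights as in the multiplicative adversary method [Špa08]. The second applies Ambainis's method [Amb02] to a variant of the surjectivity instance of Beame and Machmouchi [BM12].

## 2 Preliminaries

### 2.1 Notations

We assume $d\ge2$ and $1\le s\le d$, and write $k=\sqrt{sd}$. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d$, $n$ and the relative precision. An unmarked norm is a Hilbert space or operator norm. The indicator vector of $B\subseteq[d]$ is $\mathbf 1_B$. The symbol $(P\leftrightarrow Q)$ stands for the preceding expression with $P$ and $Q$ exchanged.

### 2.2 Input model

The input is a function $X:\Omega\to E$ on a finite probability space $(\Omega,\mathbb P)$, where $\Omega$ and the finite set $E\subset\mathbb R^d$ are known. It is accessed through a unitary $U_{\mathbb P}$ that maps $|0\rangle$ to $\sum_\omega\sqrt{\mathbb P(\omega)}|\omega\rangle$, and a binary oracle $\mathcal B_X$ that XORs an encoding of $X(\omega)$ into a second register. A *query* is one use of either unitary or its inverse, possibly controlled.

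Operations that do not depend on the input are free. We allow infinite-dimensional workspaces for convenience. This adds no power, since the states reachable with $n$ queries span a finite-dimensional space.

We identify an input with the law $P$ of $(\omega,X(\omega))$ on $\mathcal X=\Omega\times E$. The unit vector $\sqrt P\in\mathbb R^{\mathcal X}$ is prepared by two queries. Adjoin a basis vector $\perp$, and let $O_P$ be the reflection that exchanges $\perp$ with $\sqrt P$ and fixes their orthogonal complement. It costs four queries.

### 2.3 Algorithmic tools

**Proposition 2.1 (Dense estimators).** *Suppose that every coordinate of $X$ has variance at most $\sigma^2$. Then $\mu$ can be estimated with $\ell_\infty$-error $\varepsilon$ and failure probability $\delta$ using either*

1. *$O(\lceil\sigma^2/\varepsilon^2\rceil\log(d/\delta))$ samples, by median-of-means [LM19], or*
2. *$\widetilde O(\lceil\sigma\sqrt d/\varepsilon\rceil\log(d/\delta))$ quantum queries [CHJ22].*

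The next lemma is a form of the dual adversary bound. Its proof uses the catalyst argument of Belovs and Yolcu [BY23].

**Lemma 2.2 (State conversion).** *For each $P$ in a set of inputs, let $\Psi_0^P,\Psi_1^P$ be real unit vectors, and let $a^P\in\mathcal K$ and $\xi^P\in\mathbb R^{\mathcal X}\otimes\mathcal K$, where $\mathcal K$ is a real Hilbert space. Suppose that $\|a^P\|\le A$, $\|\xi^P\|\le B$ and, for all $P,Q$,*
$$\langle\Psi_0^P,\Psi_0^Q\rangle-\langle\Psi_1^P,\Psi_1^Q\rangle=\big\langle\xi^P,(\sqrt P-\sqrt Q)\otimes a^Q\big\rangle+(P\leftrightarrow Q).\tag{1}$$
*Then a single unitary algorithm with $O(\lceil AB/\delta^2\rceil)$ queries maps each $\Psi_0^P$ to within distance $\delta$ of $\Psi_1^P$.*

*Proof.* Rescale $a$ and $\xi$ reciprocally so that both have norm at most $\sqrt{AB}$, and put $\alpha^P={\perp}\otimes a^P$. For a family of vectors $v$, write $Ov$ for the family $O_Pv^P$, and put $[v]=\langle v^P,(I-O_PO_Q)v^Q\rangle$. Then $[Ov]=-[v]$, and
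$$[O\alpha-\xi]=-[\alpha]-[O\xi]+\langle\xi^P,(O_P-O_Q)\alpha^Q\rangle+\langle\xi^Q,(O_Q-O_P)\alpha^P\rangle .$$
Hence $v=(O\alpha-\xi)\oplus\alpha\oplus O\xi$ has $[v]$ equal to the right side of (1), and $\|v^P\|^2\le6AB$. The families $\Psi_0^P\oplus O_Pv^P$ and $\Psi_1^P\oplus v^P$ thus have the same Gram matrix. After enlarging the workspace, an input-independent unitary $W$ maps the first to the second.

Use a clock register to split $\Psi_0^P$ into $N$ orthogonal slices $\Psi_0^P/\sqrt N$. Suppose that an extra direct summand holds $v^P/\sqrt N$. Applying $O_P$ to this summand, and then $W$ to the summand and one slice, converts that slice and restores the summand. Do this for all slices and reset the clock. Running the same circuit with the extra summand empty gives error at most $2\|v^P\|/\sqrt N$. Take $N=\lceil24AB/\delta^2\rceil$. ∎

## 3 Sparse mean estimation with binary oracles

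### 3.1 Transport of Gibbs states

Let $Y=y(x)$, where $x\sim P$ and $y:\mathcal X\to\mathbb R^d$ is a known function, and let $m^P=\mathbb E[Y]$. Fix a finite measure $\nu$ on $[0,1]^d$ and a bounded measurable function $\Phi$. Consider the probability measures
$$\pi_t^P(du)=\rho_t^P(u)\,\nu(du),\qquad \rho_t^P(u)\propto\exp\big(\langle u,m^P\rangle+t\Phi(u)\big),$$
and the states $|\pi_t^P\rangle=\sqrt{\rho_t^P}\in L^2(\nu)$. A *velocity field* for this path is a function $V_t^P(u)\in\mathbb R^d$ such that
$$\frac d{dt}\int f\,d\pi_t^P=\int\langle V_t^P,\nabla f\rangle\,d\pi_t^P\qquad\text{for all }f\in C^1.\tag{2}$$

Fix also a $C^1$ path $c:[0,1]\to\mathbb R^d$, called the *center*, and a function $b:\mathbb R^d\to[0,\infty)$, called the *offset*. For $u\sim\pi_t^P$ independent of $Y$, define
$$U_t=V_t^P(u)-\dot c_t,\qquad z_t=b(Y)+\langle u-c_t,Y\rangle .$$

**Theorem 3.1 (Transport).** *Let $B,H\ge1$ and $\delta\in(0,1)$. There is a unitary algorithm with $O(B/\delta^2)$ queries that maps $|\pi_0^P\rangle$ to within $\delta$ of $|\pi_1^P\rangle$, for every input $P$ admitting a velocity field with*
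$$\mathbb E z_0^2\le B^2,\qquad \mathbb E z_1^2\le B^2,\qquad\int_0^1\mathbb E\langle U_t,Y\rangle^2dt\le B^2,$$
$$\int_0^1\mathbb E\|U_t\|^2dt\le H^2,\qquad\int_0^1\mathbb E\big[\mathbf 1_{z_t<0}\|Y\|^2\big]dt\le\frac{B^2}{H^2}.$$
*The algorithm depends only on $y,\nu,\Phi,c,b,B,H,\delta$.*

*Proof.* Fix such a velocity field for each of these inputs. Let $w(z)=1+z$ for $z\ge0$ and $w(z)=e^z$ for $z<0$. This function is $C^1$, and it satisfies
$$0<w\le1+|z|,\qquad 0\le1-w'\le\mathbf 1_{z<0}.$$
Below, $w$ and $w'$ are evaluated at $b(y(x))+\langle u-c_t,y(x)\rangle$. They are input-independent functions of $(t,u,x)$.

The Gaussian kernel is positive definite, so there are real unit vectors $g(\alpha)$, for $\alpha\in\mathbb R^{\mathcal X}$, with $\langle g(\alpha),g(\alpha')\rangle=e^{-\|\alpha-\alpha'\|^2/2}$. For $t,\lambda\in[0,1]$ define the vector-valued wave function
$$\Psi^P_{t,\lambda}(u)=\sqrt{\rho_t^P(u)}\;g\big(\sqrt{\lambda wP}\big).$$
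At $\lambda=0$ it equals $|\pi_t^P\rangle\otimes g(0)$. For two inputs $P,Q$, put
$$\eta=\sqrt P-\sqrt Q,\qquad \kappa=\exp\Big(-\frac\lambda2\sum_xw\eta^2\Big),\qquad \mathcal I[F]=\int F\sqrt{\rho_t^P\rho_t^Q}\,\kappa\,d\nu .$$
The inner product of the two states is $\Gamma(t,\lambda)=\mathcal I[1]$. We follow $(t,\lambda)$ along the segments $(0,0)\to(0,1)\to(1,1)\to(1,0)$, and write the rate of decrease of $\Gamma$ in the form (1).

*Creating and removing the database.* Since $\eta^2=\eta\sqrt P-\eta\sqrt Q$,
$$-\partial_\lambda\Gamma=\tfrac12\,\mathcal I\Big[\sum_xw\eta\sqrt P\Big]+(P\leftrightarrow Q).$$
This has the form (1) with $a^P=\Psi^P$ and $\xi^P(x,u)=\frac12w\sqrt{P(x)}\,\Psi^P(u)$. For $t\in\{0,1\}$ we have $\|\xi^P\|\le(1+B)/2\le B$. On the last segment we negate $\xi^P$.

*Transport.* Let $\lambda=1$, $\Delta=m^P-m^Q$ and $h=\sum_xw'\eta^2y$. Then $\nabla_u\kappa=-\frac12h\kappa$ and $\partial_t\kappa=\frac12\langle\dot c,h\rangle\kappa$.

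The function $\sqrt{\rho_t^Q/\rho_t^P}$ is a constant multiple of $e^{-\langle u,\Delta\rangle/2}$, because $\Phi$ cancels. Apply (2) for $P$ to $f=\kappa\sqrt{\rho_t^Q/\rho_t^P}$, frozen at time $t$, and do the same with $P$ and $Q$ exchanged. This gives
$$\begin{aligned}
\partial_t\Gamma&=\mathcal I\Big[-\tfrac14\langle V^P,\Delta+h\rangle-\tfrac14\langle V^Q,-\Delta+h\rangle+\tfrac12\langle\dot c,h\rangle\Big]\\
&=-\tfrac14\,\mathcal I\big[\langle U^P,\Delta+h\rangle\big]+(P\leftrightarrow Q),
\end{aligned}$$
where $U^P=V^P-\dot c$. Since $\Delta=\sum_x\eta(\sqrt P+\sqrt Q)\,y$, we have
$$\Delta+h=\sum_x\eta\,\Big((1+w')\sqrt P+(1-w')\sqrt Q\Big)\,y .$$
Thus $-\partial_t\Gamma$ is a sum of two expressions of the form (1). The first has
$$a^P=\Psi^P,\qquad\xi^P=\tfrac14(1+w')\sqrt P\,\langle U^P,y\rangle\,\Psi^P,$$
and the second has
$$a^P=H^{-1}U^P\otimes\Psi^P,\qquad\xi^P=-\tfrac H4(1-w')\sqrt P\;y\otimes\Psi^P .$$

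Take the direct integral of these vectors along each segment, and the direct sum of the four resulting pairs. This expresses $\Gamma(0,0)-\Gamma(1,0)$ in the form (1). The hypotheses give $\|a^P\|^2\le4$ and $\|\xi^P\|^2\le(2+\frac14+\frac1{16})B^2$. Lemma 2.2 completes the proof. ∎

### 3.2 Sparse Gibbs sampler

Throughout this subsection $Y$ has mean $m$, at most $s$ coordinates of $m$ are positive, and we know numbers $\Lambda,K,M\ge1$ such that
$$\|m\|_\infty\le\Lambda,\qquad\max_j\mathbb EY_j^2\le K^2,\qquad\mathbb E\|Y\|_\infty^2\le M^2.\tag{3}$$

Let $q=\sqrt{s/d}$. Let $\nu_1$ be the sum of a unit atom at $0$ and $q$ times Lebesgue measure on $(0,1]$. Define $\phi(0)=0$ and $\phi(u)=(u+1/\Lambda)/4$ for $u>0$, so that $0\le\phi\le1/2$. For $t\le0$, put
$$\pi_t=\bigotimes_{j=1}^d\pi_{t,j},\qquad\pi_{t,j}(du)\propto e^{um_j+t\phi(u)}\nu_1(du),\qquad\theta_j(t)=\pi_{t,j}\big((0,1]\big).$$
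Our target is $\pi_0$. On an interval $[t_0,t_0+1]$, this path has the form of Section 3.1 with $\Phi(u)=\sum_j\phi(u_j)$ and $\nu=e^{t_0\Phi}\nu_1^{\otimes d}$.

**Lemma 3.2 (Kinetic energy).** *The path $\pi_t$ has a velocity field whose $j$-th component $V_j$ depends only on $t$ and $u_j$. For all $t\le0$, we have $\sum_j\mathbb EV_j^2\le2k$ and $\sum_j\theta_j(t)\le2k$.*

*Proof.* Fix $j$. The measure $\pi_{t,j}$ has an atom of mass $1/Z$, where $Z\ge1$, and on $(0,1]$ it has density
$$\varrho(u)=\frac qZ\exp\Big(u\big(m_j+\tfrac t4\big)+\frac t{4\Lambda}\Big).$$
Let $G(u)=\pi_{t,j}((u,1])$. Since $\int f\,d\pi_{t,j}=f(0)+\int_0^1f'G\,du$, a velocity field is given by $V_j=\partial_tG/\varrho$ on $(0,1]$ and $V_j(0)=0$. The product rule then gives (2) for $\pi_t$.

The derivative $\partial_tG(u)$ is the covariance of $\phi$ with the indicator of $(u,1]$. Hence $|\partial_tG|\le G(1-G)/2$, and
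$$\mathbb EV_j^2\le\int_0^1\frac{G^2(1-G)^2}{4\varrho}\,du .$$

- If $m_j+t/4\le0$, then $\varrho$ is nonincreasing. So $G\le\varrho$, and $\mathbb EV_j^2\le\theta_j(t)$.
- Otherwise $\varrho$ is increasing and $t>-4\Lambda$, so $\varrho\ge q/(eZ)$. Then $1-G\le1/Z+\varrho\le4\varrho/q$, and $\mathbb EV_j^2\le1/q$.

If $m_j\le0$, the first case applies and $\theta_j(t)\le q$. The two sums are therefore at most $qd+s/q=2k$ and $qd+s\le2k$. ∎

We now choose the center and offset for an interval $[t_0,t_0+1]$ with $t_0\le-1$. Let $R=\lceil C_0\ln d\rceil$ for a sufficiently large absolute constant $C_0$. Given samples $u^{(1)},\dots,u^{(R)}$ from $\pi_{t_0}$, let $J$ be the union of their supports. For $\tau\in[0,1]$ put $r_\tau(u)=e^{\tau(\phi(u)-1/2)}$, and define
$$c_{\tau,j}=\sum_{a=1}^Ru_j^{(a)}\,r_\tau(u_j^{(a)})\prod_{a'<a}\big(1-r_\tau(u_j^{(a')})\big),\qquad b(y)=10R\big(\|y_J\|_2+\|y\|_\infty\big).\tag{4}$$
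The center is the average outcome of coordinate-wise rejection sampling from $\pi_{t_0}$ to $\pi_{t_0+\tau}$. It therefore predicts the mean of measures that we cannot yet prepare.

**Lemma 3.3 (One stage).** *Suppose that the $u^{(a)}$ are independent samples from $\pi_{t_0}$. For every $\tau\in[0,1]$, with expectations taken over these samples as well,*
$$\mathbb Ez_\tau^2+\mathbb E\langle U_\tau,Y\rangle^2=O\big(R^3(K^2k+M^2)\big),$$
$$\mathbb E\|U_\tau\|^2=O(Rk),\qquad\mathbb E\big[\mathbf 1_{z_\tau<0}\|Y\|^2\big]\le K^2 .$$

*Proof.* We drop $\tau$ from the notation, so that $u\sim\pi_{t_0+\tau}$. We have $1/2\le r\le1$ and $|\dot r|\le1/2$, and $\pi_{t_0+\tau,j}$ is proportional to $r\,\pi_{t_0,j}$. Put $\gamma_j=\Pr[j\in J]$. Then
$$\Pr[u_j>0]\le2\theta_j(t_0)\le2\gamma_j,\qquad \sum_j\gamma_j\le2Rk .$$

The center vanishes outside $J$. It satisfies $0\le c_j\le1$ and $|\dot c_j|\le\sum_aa2^{1-a}\le4$. Hence
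$$\mathbb E(u_j-c_j)^2\le3\gamma_j,\qquad\mathbb EU_j^2\le2\,\mathbb EV_j^2+32\gamma_j.\tag{5}$$
With Lemma 3.2, this proves the bound on $\mathbb E\|U\|^2$.

Let $\bar r_j=\int r\,d\pi_{t_0,j}$. Summing a geometric series gives
$$\mathbb E[u_j-c_j]=(1-\bar r_j)^R\,\mathbb Eu_j .$$
By (2), $\mathbb EU_j$ is the derivative of this quantity in $\tau$. Both are at most $(R+1)2^{-R}\le1/d$ in absolute value.

Thus each vector $D\in\{u-c,\ U\}$ has independent coordinates with means at most $1/d$ in absolute value, and it is independent of $Y$. Conditioning on $Y$ and using (5),
$$\mathbb E\langle D,Y\rangle^2\le K^2\,\mathbb E\|D\|^2+M^2=O(RK^2k+M^2).$$
Also $\mathbb E\,b(Y)^2\le200R^2(2RK^2k+M^2)$. This proves the first bound.

For the last bound, fix $y\ne0$ and put $W=\sum_j\gamma_jy_j^2$. By (5) and Bernstein's inequality, with probability at least $1-2e^{-R}$,
$$|\langle u-c,y\rangle|\le\|y\|_\infty+\sqrt{6RW}+\tfrac43R\|y\|_\infty .$$
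The Chernoff bound gives $\Pr[\|y_J\|_2^2<W/2]\le\exp(-W/(8\|y\|_\infty^2))$. So with probability at least $1-e^{-R}$,
$$W\le2\|y_J\|_2^2+8R\|y\|_\infty^2 .$$
When both inequalities hold, $|\langle u-c,y\rangle|\le b(y)$. Therefore $\Pr[z<0\mid Y]\le3e^{-R}\le1/d$, and we conclude using $\mathbb E\|Y\|^2\le dK^2$. ∎

> **Algorithm 1: Sparse Gibbs sampler.**
>
> 1. Set $T=\lceil4\Lambda(2\Lambda+R)\rceil$ and $\delta=1/(1000RT^2)$. Let $\mathcal A_{-T}$ prepare the state concentrated at $u=0$.
> 2. For $t_0=-T,\dots,-1$:
>    - Run $\mathcal A_{t_0}$ independently $R$ times, measuring $u$ each time.
>    - Define $c$ and $b$ from the outcomes by (4).
>    - Let $\mathcal A_{t_0+1}$ be $\mathcal A_{t_0}$ followed by the algorithm of Theorem 3.1 for $[t_0,t_0+1]$. Use error $\delta$, $H^2=CRk/\delta$ and $B^2=CR^3(K^2k+M^2)/\delta^2$, where $C$ is a large absolute constant.
> 3. Run $\mathcal A_0$, measure $u$ and output it.

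**Proposition 3.4 (Sparse Gibbs sampler).** *The output of Algorithm 1 is within total variation distance $0.01$ of $\pi_0$. The algorithm uses $\big(K(sd)^{1/4}+M\big)\cdot\mathrm{poly}(\Lambda,\log d)$ queries.*

*Proof.* We have $\sum_j\theta_j(-T)\le de^{\Lambda-T/(4\Lambda)}\le de^{-\Lambda-R}$. If $C_0$ is large enough, the initial state is thus within $\delta$ of $|\pi_{-T}\rangle$.

Call a stage *good* if its center and offset satisfy the five hypotheses of Theorem 3.1. With exact samples, Lemma 3.3 and Markov's inequality show that a stage is good with probability at least $1-5\delta$. While all earlier stages are good, each run produces a sample within distance $(T+1)\delta$ of an exact one. Coupling the $RT+1$ runs with exact samples, the total error is at most $(RT+1)(T+1)\delta+5T\delta\le0.01$.

Each stage is constructed once and then reused with the same $c$ and $b$. The number of queries is therefore $O(RT^2B/\delta^2)$. ∎

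### 3.3 Near-optimal sparse estimator

The support of a Gibbs sample is a set of about $\sqrt{sd}$ coordinates that contains all those with a large mean. We apply the dense estimator to this set, and repeat with halved precision.

> **Algorithm 2: Sparse estimator.**
>
> 1. Estimate $\mu$ with $\ell_\infty$-error $\sigma/4$ by median-of-means. Set the entries of absolute value at most $\sigma/2$ to zero, and call the result $\tilde\mu$. Put $\Lambda_0=2\ln(100d^2)$.
> 2. For $i=\lfloor\log_2(\sigma/\varepsilon)\rfloor,\dots,0$, with $\varepsilon_i=2^i\varepsilon$:
>    - For each sign, run Algorithm 1 independently $\Theta(\log(2\sigma/\varepsilon))$ times on
>    $$Y=\pm\frac{4\Lambda_0}{\varepsilon_i}(X-\tilde\mu)-\Lambda_0\mathbf 1_{[d]}.$$
>    - Let $L$ be the union of the supports of the outputs that have at most $200k$ nonzero entries.
>    - Estimate the mean of $(X-\tilde\mu)_L$ with $\ell_\infty$-error $\varepsilon_i/4$, using Proposition 2.1(2).
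>    - Add to $\tilde\mu$ those estimates whose absolute value exceeds $\varepsilon_i/2$.
> 3. Output $\tilde\mu$.

**Theorem 3.5 (Sparse estimator).** *Let $0<\varepsilon\le\sigma$. Suppose that $\operatorname{Var}X_j\le\sigma^2$ for all $j$, that $\mathbb E\|X-\mu\|_\infty^2\le M_0^2$, and that at most $s$ coordinates satisfy $|\mu_j|>\varepsilon/4$. Then Algorithm 2 achieves $\|\tilde\mu-\mu\|_\infty\le\varepsilon$ with probability at least $0.9$. Its query complexity is*
$$\widetilde O\left(\frac{\sigma(sd)^{1/4}+M_0}{\varepsilon}\right).$$

*Proof.* Let $S=\{j:|\mu_j|>\varepsilon/4\}$. We show that, unless a subroutine fails, round $i$ begins with
$$\operatorname{supp}\tilde\mu\subseteq S,\qquad\|\mu-\tilde\mu\|_\infty\le2\varepsilon_i .$$
This holds after step 1, since the residual is then at most $3\sigma/4$ and the first $\varepsilon_i$ exceeds $\sigma/2$.

Assume it for round $i$. The mean $m$ of $Y$ is nonpositive outside $S$. Moreover (3) holds with $\Lambda=9\Lambda_0$, $K=O(\Lambda\sigma/\varepsilon_i)$ and $M=O(\Lambda(1+M_0/\varepsilon_i))$.

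If $\pm(\mu_j-\tilde\mu_j)\ge\varepsilon_i/2$, then $m_j\ge\Lambda_0$. The odds of $u_j>0$ under $\pi_0$ are then
$$q\int_0^1e^{um_j}du\ge qe^{\Lambda_0/2}\ge100d .$$
The expected support size under $\pi_0$ is at most $2k$ by Lemma 3.2. So with probability at least $0.97$, one run returns a support of size at most $200k$ that contains all these coordinates. After the repetitions, $L$ contains every $j$ with $|\mu_j-\tilde\mu_j|\ge\varepsilon_i/2$, except with probability $\varepsilon/(100\sigma)$. We give each call to Proposition 2.1 the same failure probability.

The update leaves every residual at most $3\varepsilon_i/4$. It does not touch a coordinate outside $S$, since the estimate there is at most $\varepsilon_i/2$ in absolute value. This proves the invariant and the final error bound, and the failure probabilities sum to less than $0.1$. The query bound follows from Proposition 3.4, Proposition 2.1 and $|L|=\widetilde O(k)$. ∎

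**Theorem 3.6 (Estimator under a moment bound).** *For all $n\ge1$ and $p\in[2,\infty]$ there is an estimator with $\widetilde O(n)$ queries such that, for every $X\in\mathcal P(d,s,p)$, with probability at least $2/3$,*
$$\|\tilde\mu-\mu\|_r\le s^{1/r}\varepsilon^*\qquad\text{for all }r\in[1,\infty].$$

*Proof.* It suffices to achieve $\ell_\infty$-error $\varepsilon^*/2$. Deleting the entries of absolute value at most $\varepsilon^*/2$ then leaves an estimate supported in $\operatorname{supp}\mu$, with $\ell_\infty$-error at most $\varepsilon^*$.

If $(sd)^{1/4}\ge\sqrt n$, use median-of-means. Otherwise put $\varepsilon=\varepsilon^*/3$. If $n\ge d$ or $p=\infty$, apply Theorem 3.5 with $\sigma=1$ and $M_0=d^{1/p}$.

Suppose now that $n<d$ and $p<\infty$. Use $O(\log d)$ samples to find $a$ with $\|a-\mu\|_\infty\le1$. Let $X'_j$ be $X_j$ clipped to $[a_j-2n^{1/p},a_j+2n^{1/p}]$, and put $X''=X-X'$. Then
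$$\mathbb E(X''_j)^2\le\frac{\mathbb E|X_j-a_j|^p}{(2n^{1/p})^{p-2}}\le4n^{2/p-1}.$$
Since $\varepsilon\ge n^{1/p-1}/3$, we can use $O(n\log d)$ samples to find $v$ with $\|v-\mathbb EX''\|_\infty\le\varepsilon/4$.

The mean of $X'+v$ is within $\varepsilon/4$ of $\mu$, so at most $s$ of its entries exceed $\varepsilon/4$ in absolute value. Clipping does not increase variance. Hence Theorem 3.5 applies to $X'+v$ with $\sigma=1$ and $M_0=4n^{1/p}$. It estimates $\mu$ with error $5\varepsilon/4\le\varepsilon^*/2$ using $\widetilde O(n)$ queries. ∎

### 3.4 Lower bounds

Both proofs use the following experiment. Let $D\ge2s$ and $\beta>0$. For each $B\subseteq[D]$ of size $s-1$ or $s$ we specify a random input with mean $\beta\mathbf 1_B$. Choose a uniform set $A\subset[D]$ of size $s-1$ and a uniform index $j\in[D]\setminus A$, and put $A'=A\cup\{j\}$.

A *detector* is an algorithm that outputs a set $S$ such that $\Pr[j\in S]\le0.01$ on the input for $A$, and $\Pr[j\notin S]\le0.01$ on the input for $A'$. Let $\Psi,\Psi'$ be the purified final states of these two runs, and let $F$ commute with the output measurement. Splitting according to whether $j\in S$ gives
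$$\mathbb E|\langle\Psi',F\Psi\rangle|\le0.2\,\|F\| .\tag{6}$$
Here $F$ may depend on $j$, in which case $\|F\|$ denotes its largest norm.

**Lemma 3.7 (Estimation implies detection).** *Let $r\in[1,\infty]$. Suppose that an $n$-query estimator has $\ell_r$-error at most $e_0=\beta s^{1/r}/2000$ with probability $2/3$ on each of these inputs. Then there is a detector with $O(n)$ queries, and its two error probabilities are at most $0.004$.*

*Proof.* Run the estimator a constant number of times, and select an output within $2e_0$ of a majority of the outputs. With probability $0.999$, this estimate $\tilde\mu$ has error at most $3e_0$. Output $S=\{i:\tilde\mu_i>\beta/2\}$.

Each misclassified coordinate has error at least $\beta/2$, so there are at most $0.003s$ of them. Given either $A$ or $A'$, the index $j$ is uniform on a set of size at least $s$ and independent of the corresponding run. ∎

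**Theorem 3.8 (Light tails).** *Let $s\le d/2$ and $0<\beta\le1/2$. Let $P_B$ be the law on $\{\pm1\}^d$ with independent coordinates and mean $\beta\mathbf 1_B$. Suppose that an estimator has $\ell_r$-error at most $\beta s^{1/r}/2000$ with probability $2/3$ whenever $X$ has law $P_B$ with $|B|\le s$. Then its query complexity is*
$$\Omega\left(\min\Big\{\frac{(sd)^{1/4}}\beta,\frac1{\beta^2\log d}\Big\}\right).$$

*Proof.* Take $D=d$ and $\Omega=[N]$, and draw the entries $X(\omega)$ independently from $P_B$.

We may assume that $\mathbb P$ is uniform and $U_{\mathbb P}$ is fixed. Indeed, as $N\to\infty$, with probability tending to one the weights
$$\mathbb P(\omega)=P_B(X(\omega))\big/|X^{-1}(X(\omega))|$$
give $X$ exactly the law $P_B$, and they can be prepared by a unitary within $o(1)$ of the fixed one. For large $N$, Lemma 3.7 therefore gives a detector that queries only the table $X$. Let $n$ denote its number of queries.

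*Compressed oracle.* Purify the table by $N$ sites, each in the state $\psi_B=\sqrt{P_B}$. Adjoin to each site a basis vector $\perp$, on which the oracle acts trivially. Put $e_B={\perp}-\psi_B$ and $C_B=I-e_Be_B^\dagger$, so that $C_B$ exchanges $\perp$ and $\psi_B$.

After conjugation by $C_B^{\otimes N}$, every site starts in $\perp$, and each query is preceded and followed by an application of $C_B$ to the addressed site. Call these $2n$ applications *steps*. All other operations are independent of $B$, and they commute with operators that act diagonally on the sites. Write $\Psi_B$ for the current state. Let $S_i$ be the sum of the $i$-th coordinates over all sites, with $\perp$ counted as $0$.

*Progress measure.* Fix a function $f:\mathbb R\to[0,2]$ with bounded first and second derivatives such that $f(y)=e^{y/2}$ for $y\le1$. Put
$$F=f(\beta S_j),\qquad Z=\mathbb E_{A,j}\langle\Psi_{A'},F\Psi_A\rangle .$$
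Initially $Z=1$. At the end $|Z|\le0.4$, by (6). Only the steps change $Z$, and one step changes it by
$$\mathbb E\big\langle C_{A'}\Psi_{A'},(FC_A-C_{A'}F)\Psi_A\big\rangle .$$

Fix the address and the contents of the other sites. On the addressed site, $F$ multiplies $\perp$ by $f(y)$ and $|x\rangle$ by $f(y+\beta x_j)$, where $y/\beta$ is the contribution of the other sites to $S_j$. Let $\zeta=x_j\psi_A$, and abbreviate $f=f(y)$ and $f'=f'(y)$. Since $\psi_{A'}=\sqrt{1+\beta x_j}\,\psi_A$, the following hold up to $O(\beta^2)$ in norm:
$$e_{A'}\approx e_A-\tfrac\beta2\zeta,\qquad Fe_A\approx fe_A-\beta f'\zeta,\qquad Fe_{A'}\approx fe_A-\beta\big(f'+\tfrac f2\big)\zeta .$$
The unit vector $\zeta'=(x_j-\beta)\psi_{A'}/\sqrt{1-\beta^2}$ is within $O(\beta)$ of $\zeta$. Therefore
$$\begin{aligned}
FC_A-C_{A'}F&=e_{A'}(Fe_{A'})^\dagger-(Fe_A)e_A^\dagger\\
&=-\beta\big(f'+\tfrac f2\big)e_A\zeta^\dagger+\beta\big(f'-\tfrac f2\big)\zeta'e_A^\dagger+O(\beta^2).
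\end{aligned}$$

For fixed $A$, the vectors $\zeta$ are orthonormal as $j$ ranges over the complement of $A$, which has size at least $d/2$. So the first term contributes $O(\beta/\sqrt d)$ on average.

For fixed $A'$, the vectors $\zeta'$ are orthonormal as $j$ ranges over $A'$. Moreover, the second term vanishes unless $y>1$, which implies $S_j>1/(2\beta)$. Let $\gamma$ be the probability of the latter event in $\Psi_A$, averaged over $A$ and $j$ and maximized over time. By the Cauchy–Schwarz inequality, the second term contributes $O(\beta\sqrt{\gamma/s})$. Summing over the steps,
$$0.6\le O(n)\cdot\Big(\frac\beta{\sqrt d}+\beta\sqrt{\frac\gamma s}+\beta^2\Big).\tag{7}$$

In particular $n=\Omega(1/\beta)$, so after increasing $n$ by a constant factor we may assume $n\beta\ge1$. We may also assume $401n\beta^2\ln d\le1$, since otherwise the theorem holds.

*Few recorded sums are large.* Fix $A$, and put $\ell=\lceil400n^2\beta^2\rceil$, so that $\ell\ln d\le n$. For a set $I\subseteq[d]\setminus A$ of size $\ell$, consider
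$$W=\exp\Big(\frac1{2\sqrt\ell}\sum_{i\in I}S_i\Big).$$
This is the tensor power of a single-site operator $W_1$, and
$$\|W_1^{\pm1}e_A\|^2=1+\cosh^\ell(1/\sqrt\ell)<3 .$$
Hence $\|W_1C_AW_1^{-1}\|\le4$, and $\|W\Psi_A\|^2\le4^{4n}\le e^{6n}$ at all times.

By Markov's inequality and a union bound over $I$, the probability that at least $\ell$ indices $i\notin A$ have $S_i>1/(2\beta)$ is at most
$$d^\ell\exp\Big(6n-\frac{\sqrt\ell}{2\beta}\Big)\le e^{-3n}\le\frac1d .$$
The expected number of these indices is thus at most $\ell+1$, and $\gamma=O(n^2\beta^2/d)$. Now (7) becomes
$$1=O\Big(\frac{n\beta}{\sqrt d}+\frac{n^2\beta^2}{\sqrt{sd}}+n\beta^2\Big).$$
Since $\sqrt d\ge(sd)^{1/4}$, the theorem follows. ∎

**Theorem 3.9 (Heavy tails).** *Let $D=\min\{n,d\}$ and $s\le D/2$. For every $n$-query estimator there is an $X\in\mathcal P(d,s,p)$ on which its $\ell_r$-error is $\Omega(s^{1/r}D^{1/p}/n)$ with probability greater than $1/3$.*

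*Proof.* Let $n'=O(n)$ be the query bound of Lemma 3.7. Put $K=\lceil4n'/D\rceil$ and $N=2KD$, so that $8n'\le N=O(n)$. Give $\Omega=[N]$ the uniform measure.

For $B\subseteq[D]$, choose $h:[N]\to\{0,1,\dots,D\}$ uniformly subject to each $i\in[D]$ occurring exactly $K-\mathbf 1_{i\in B}$ times. Define
$$X(\omega)=D^{1/p}\Big(\frac KN\mathbf 1_{[D]}-\mathbf e_{h(\omega)}\Big),$$
where the $\mathbf e_i$ are the standard basis vectors and $\mathbf e_0=0$. The mean is $\beta\mathbf 1_B$ with $\beta=D^{1/p}/N$. Up to a shift and a sign, each of the first $D$ coordinates is $D^{1/p}$ times a Bernoulli variable with parameter at most $1/(2D)$. Its centered $L^p$-norm is at most $1$, so $X\in\mathcal P(d,s,p)$.

By Lemma 3.7 it suffices to rule out a detector with $n'$ queries. Couple the tables $h$ for $A$ and $h'$ for $A'$ by choosing a uniform position $\omega\in h^{-1}(j)$ and replacing its entry by $0$.

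- Given $h$ alone, $\omega$ is uniform on $K(D-s+1)\ge N/4$ positions.
- Given $h'$ alone, $\omega$ is uniform on the $KD+s\ge N/2$ zeros of $h'$.

Let $\Pi_\omega$ project onto address $\omega$. One query changes $\mathbb E\langle\Psi_h,\Psi_{h'}\rangle$ by at most
$$2\,\mathbb E\big[\|\Pi_\omega\Psi_h\|\,\|\Pi_\omega\Psi_{h'}\|\big]\le2\sqrt{4/N}\sqrt{2/N}\le6/N .$$
After $n'$ queries this quantity has modulus at least $1/4$, which contradicts (6). ∎

To combine the two bounds, note that $X/2\in\mathcal P(d,s,p)$ for every $p$ when $X$ is as in Theorem 3.8. Choose $\beta$ to be a small constant multiple of $\min\{1/\sqrt{n\log d},(sd)^{1/4}/n\}$, and replace $s$ by $\lfloor d/2\rfloor$ if it is larger. This gives the first term of $\varepsilon^*$ up to a factor $O(\sqrt{\log d})$.

Theorem 3.9 gives the second term when $s\le\min\{n,d\}/2$. For larger $s$, the second term is at most $\sqrt2$ times the first. The $\ell_r$-error is therefore $\Omega(s^{1/r}\varepsilon^*/\sqrt{\log d})$ for all values of the parameters.

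## 4 Applications

### 4.1 Means in the $\ell_1$-ball

Theorem 3.5 needs only approximate sparsity, so it also applies to means with decaying entries.

**Corollary 4.1 (Compressible means).** *Let $X\in[-1,1]^d$ and $\|\mu\|_1\le1$. For $\varepsilon$ below an absolute constant, the query complexity of estimating $\mu$ with $\ell_\infty$-error $\varepsilon$ is*
$$\widetilde\Theta\left(\min\Big\{\frac1{\varepsilon^2},\frac{d^{1/4}}{\varepsilon^{5/4}},\frac{\sqrt d}\varepsilon\Big\}\right).$$

*Proof.* At most $4/\varepsilon$ entries of $\mu$ exceed $\varepsilon/4$ in absolute value. The upper bound thus follows from Theorem 3.5 and Proposition 2.1. For the lower bound, apply Theorem 3.8 with $r=\infty$, $\beta=2000\varepsilon$ and $s=\lfloor\min\{1/\beta,d/2\}\rfloor$. ∎

The middle term improves on both sampling and the dense quantum estimator throughout the range $1/d\ll\varepsilon\ll d^{-1/3}$.

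### 4.2 Commuting observables

Estimating commuting observables with a known joint diagonalization is an instance of mean estimation [CHJ22]. Consider the $\Theta(N^2)$ correlations $\langle\sigma_i^z\sigma_j^z\rangle$ of an $N$-qubit state, as needed to train a Boltzmann machine. The dense estimator uses $\widetilde O(N/\varepsilon)$ calls to the preparation circuit and its inverse.

Suppose that only $\widetilde O(N)$ correlations exceed $\varepsilon/4$ in absolute value. This happens when they decay exponentially with distance on a lattice of fixed dimension. Then Theorem 3.5 reduces the number of calls to $\widetilde O(N^{3/4}/\varepsilon)$, and the estimator need not know which qubits are neighbors.

## 5 Discussion

We have determined the quantum query complexity of sparse mean estimation up to polylogarithmic factors, for every sparsity, precision, $\ell_r$-norm and moment order $p\ge2$. We did not optimize the logarithms.

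The main question left open is gate complexity. The unitary in Lemma 2.2 comes from an equality of Gram matrices, and we have not given a small circuit for it. The interpretation through a Poisson database suggests a quantum walk that alternately updates $u$ and the stored samples.

Theorem 3.1 assumes neither a product measure nor sparsity. Applying it to other structured means, such as low-rank matrices, would require an annealing path of small kinetic energy together with a suitable center and offset.
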